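\documentclass[onecolumn,prl,aps]{revtex4}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\op}[2]{\ket{#1}\bra{#2}}
\newcommand{\dg}{^\dagger}
\newcommand{\erf}[1]{Eq.~(\ref{#1})}
\renewcommand{\section}[1]{\medskip{\em #1}.---}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Rapid Purification with Bounded Hamiltonians:\\
Optimal Scaling of Open-Loop and Feedback Control for a Monitored Spin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, how much a bounded control Hamiltonian can speed up purification by continuous measurement. The system has $D$ levels and starts maximally mixed, $J_z$ is monitored with unit efficiency, and the Hamiltonian has operator norm at most $\Omega$, in units of the measurement rate. For the mean impurity, the best long-time speed-up is of order $\min\{D^2,1+\Omega\}$ with open-loop control and $\min\{D^2,1+\Omega^2\}$ with instantaneous feedback. Feedback can therefore win by a factor of order $D$. For the mean log-infidelity of the conditional state, the best long-time speed-up is of order $D^2$ for every $\Omega>0$, with or without feedback.
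\end{abstract}

\maketitle

A continuous measurement purifies a quantum system at a finite rate, and unitary control can raise that rate \cite{WM,Jac03}. The control may be computed from the measurement record (feedback) or fixed in advance (open loop). Feedback is much harder to build, so it matters how much it gains. Combes, Wiseman and Scott \cite{CWS} showed that random open-loop controls, combined with filtering of the record, give speed-ups comparable to those then known for feedback. Their controls are instantaneous, and they ended by asking what becomes of the speed-ups when the control Hamiltonian is bounded.

The difficulty is that the measurement stays on during a pulse of finite length. Its back-action makes the pulse imperfect, and later measurement amplifies the error exponentially. The studies of finite-strength or imperfect purification that we know of concern a single qubit \cite{qubit}. The upper bounds for $D$ levels \cite{CWJO,CW11,Liu} allow arbitrarily fast rotations and do not depend on the control strength.

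Here we find the optimal scaling, in both dimension and control strength, for the model and the two figures of merit of Ref.~\cite{CWS}. The two answers are very different. For the mean impurity, open-loop control needs the square of the strength that feedback needs to reach the same large speed-up. For the mean log-infidelity, an arbitrarily weak open-loop drive already attains the optimal order $D^2$.

We first express both quantities through the propagator of the linear filter. We then treat the mean impurity, proving a speed limit and giving a matching protocol, first without and then with feedback. The main tool is a sum rule that holds for every open-loop control. Next we treat the log-infidelity, and we close with the limitations of the results.

\section{Quantum Filtering with Bounded Control}
Let $D\ge2$ and $X=\sum_{j=0}^{D-1}j\op{j}{j}$, which is $J_z$ up to an irrelevant shift. We choose the unit of time so that $2\gamma=1$, where $\gamma$ is the measurement strength of Ref.~\cite{CWS}. The conditional state and the record obey
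\begin{align}
d\rho&=-i[H,\rho]dt-\tfrac12[X,[X,\rho]]dt+(X\rho+\rho X-2\langle X\rangle\rho)dw,\label{sme}\\
dY&=2\langle X\rangle dt+dw,\nonumber
\end{align}
where $w$ is a Wiener process, $\langle X\rangle=\Tr[X\rho]$ and $\rho(0)=I/D$. The Hermitian matrix $H(t)$ is constrained only by the operator norm bound $\|H(t)\|\le\Omega$. An {\em open-loop} control is a measurable function of time. (Choosing it at random, independently of the record, cannot improve an optimal average.) A {\em feedback} control may also depend, progressively measurably, on the record up to time $t$.

The impurity is $L=1-\Tr[\rho^2]$, and the infidelity $\Delta$ is one minus the largest eigenvalue of $\rho$. They satisfy $\Delta\le L\le2\Delta$. Without control, $\ln\E[L]\sim-t/2$ and $\E[\ln\Delta]\sim-2t$ \cite{CJ06,CWJ08}. The optimal asymptotic speed-ups are therefore
\begin{equation}
S=\lim_{t\to\infty}\Big(-\frac2t\ln\inf_H\E[L(t)]\Big),\qquad
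S^{\log}=\lim_{t\to\infty}\Big(-\frac1{2t}\inf_H\E[\ln\Delta(t)]\Big).
\end{equation}
A subscript ol or fb indicates the class of controls. We do not need these limits to exist, since all our bounds hold for both the lower and the upper limit. We write $f=\Theta(g)$ if $f/g$ lies between two positive {\em absolute} constants.

The drift of $L$ is $-4\Tr[\tilde X\rho\tilde X\rho]\le0$, where $\tilde X=X-\langle X\rangle$. Hence $\E[L]$ is nonincreasing, and so is $\E[\ln L]$ by Jensen's inequality. It thus suffices to analyze a protocol along an arithmetic progression of times.

We use the standard linear form of \erf{sme} \cite{WM}. Let $\E_0$ denote the expectation under which $Y$ is a Wiener process, and let
\begin{equation}\label{lin}
dK=[X\,dY-(\tfrac12X^2+iH)dt]K=[X\circ dY-(X^2+iH)dt]K,\qquad K(0)=I,
\end{equation}
in It\^o and Stratonovich form respectively. For $H=0$ the solution is $e^{XY_t-X^2t}$. In general $\rho=KK\dg/\|K\|_2^2$, where $\|\cdot\|_2$ is the Frobenius norm, and the physical law of the record has density $\|K\|_2^2/D$ relative to Wiener measure.

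Let $\wedge^2K$ be the matrix of $2\times2$ minors of $K$. Its use for purification is due to Ref.~\cite{BFPP}; see also Ref.~\cite{BAGG}. We have
\begin{equation}\label{rootL}
\sqrt L=\sqrt2\,\|\wedge^2K\|_2/\|K\|_2^2 .
\end{equation}
Put $A(t)=\E_0\|\wedge^2K(t)\|_2$. Then $\E[\sqrt L]=\sqrt2A/D$, so
\begin{equation}\label{sandwich}
2A^2/D^2\le\E[L]\le\sqrt2A/D .
\end{equation}

Suppose a matrix $V$ with independent columns solves the differential equation (\ref{lin}). Then $d(V\dg V)=2V\dg XV\,dY$, and It\^o's formula gives
\begin{align}
d\ln\det V\dg V&=2\Tr[X_V]dY-2\Tr[X_V^2]dt,\label{det}\\
d\ln\|V\|_2^2&=2m\,dY-2m^2dt.\label{norm}
\end{align}
Here $X_V$ is the compression of $X$ to the range of $V$, and $m=\Tr[V\dg XV]/\|V\|_2^2$.

Taking $V=K$ and using $\|\wedge^2K\|_2\ge|\det K|^{2/D}$, we obtain for every control
\begin{equation}\label{ceiling}
A(t)\ge e^{-(D^2-1)t/6},\qquad
\E[\ln L]\ge\ln\frac2{D^2}-\frac4D\,\E\!\int_0^t\!\Tr[\tilde X^2]ds\ge\ln\frac2{D^2}-4D^2t .
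\end{equation}
So all the speed-ups are $O(D^2)$; determinant bounds of this kind appear in Ref.~\cite{Liu}. They are also at least $1$, since $H=0$ is allowed.

\section{First application: Rapid Purification}
Jacobs \cite{Jac03} posed the problem of reducing $\E[L]$ quickly. With unbounded feedback, Combes and Jacobs \cite{CJ06} obtained a speed-up of $\frac23(D+1)$, and Combes and Wiseman \cite{CW11} later found quadratic scaling in $D$. With unbounded open-loop control, Ref.~\cite{CWS} obtained $\frac23D$. For bounded control we prove the following.

\begin{theo}\label{th1}
In the model (\ref{sme}), for all $D\ge2$ and $\Omega\ge0$,
\begin{equation}
S_{\rm ol}=\Theta\big(\min\{D^2,1+\Omega\}\big),\qquad
S_{\rm fb}=\Theta\big(\min\{D^2,1+\Omega^2\}\big).
\end{equation}
Moreover, at every time $t$,
\begin{align}
\E[L(t)]&\ge2D^{-2}e^{-48(1+\Omega)t}&&\text{for every open-loop control,}\label{olbound}\\
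\E[L(t)]&\ge2D^{-2}e^{-150(1+\Omega^2)t}&&\text{for every feedback control.}\label{fbbound}
\end{align}
\end{theo}

In particular $S_{\rm fb}/S_{\rm ol}=\Theta(D)$ at $\Omega=D$. The proof has four parts.

\medskip\noindent{\em (a) The open-loop speed limit.}
We will show that, for records with a suitable constant drift, the control cannot quickly empty the lowest $k\sim\sqrt\Omega$ levels. We find this drift by treating it as a complex variable.

Fix an open-loop control, a time $T$ and an integer $1\le k\le D$. Let $W$ be a Wiener process, with expectation $\E_W$. For complex $z$, let $K_z$ solve \erf{lin} with $Y_t=W_t-zt$. Define
\begin{equation}
F(z)=\frac{\det[\bra iK_z(T)\ket j]_{i,j<k}}{\prod_{j<k}e^{j(W_T-zT)-j^2T}},\qquad
\varphi(z)=\E_W\ln|F(z)|,\qquad
{\cal E}_k=\int_0^T\sum_{i<k\le j}\frac{|H_{ij}|^2}{j-i}\,dt .
\end{equation}
The denominator makes $F=1$ when $H=0$.

\begin{lemma}[Sum rule]\label{sum}
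For every $U>0$, \ $\sup_{0\le z\le U}\varphi(z)\ge-\pi{\cal E}_k/(2U)$.
\end{lemma}

This is a noisy, nonunitary relative of the trace formulas of inverse scattering, which relate the energy of a pulse to a logarithmic integral of its response \cite{trace}. The use of subharmonicity to bound matrix products from below goes back to Herman \cite{Herman}.

\begin{proof}
{\em Step 1: $\varphi(z)\le0$ for ${\rm Re}\,z\ge0$.}
The imaginary part of $z$ only adds $({\rm Im}\,z)X$ to the Hamiltonian. So \erf{det} applies to the first $k$ columns $V$ of $K_z$, with $dY=dW-{\rm Re}\,z\,dt$. By Cauchy interlacing, the eigenvalues of $X_V$ in increasing order are at least $0,1,\dots,k-1$. Hence
\[
\E_W\ln\det V\dg V\le-2T\sum_{j<k}(j^2+j\,{\rm Re}\,z)
\]
at time $T$. The squared modulus of any $k\times k$ minor of $V$ is at most $\det V\dg V$, which proves the claim.

{\em Step 2: behavior of $F$ for a fixed noise path.}
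Subtract a real multiple of the identity from $H(t)$ so that $\sum_{j<k}H_{jj}=0$. This changes neither $|F|$ nor ${\cal E}_k$. Let $O=\{0,\dots,k-1\}$. For each $k$-element set $J$ of levels, put
\[
\nu_J=\sum_{j\in J}j-\sum_{j\in O}j,\qquad
g_J(t)=\nu_JW_t-t\Big(\sum_{j\in J}j^2-\sum_{j\in O}j^2\Big).
\]
Note that $\nu_J\ge1$ for $J\ne O$. Let $v_J(t)$ be the minor of $K_z(t)$ with rows $J$ and columns $O$, divided by $\prod_{j<k}e^{j(W_t-zt)-j^2t}$. Thus $F=v_O(T)$.

Let $\hat H$ be the Hamiltonian induced by $H$ on $\wedge^k\mathbb C^D$. Then $\hat H_{OO}=0$. Also $\hat H_{JO}=0$ unless $J$ is obtained from $O$ by replacing one $i<k$ by one $j\ge k$, in which case $\hat H_{JO}=\pm H_{ji}$ and $\nu_J=j-i$. Variation of constants gives
\begin{equation}\label{volterra}
v_J(t)=\delta_{JO}-i\int_0^te^{g_J(t)-g_J(s)-z\nu_J(t-s)}\,(\hat H(s)v(s))_J\,ds .
\end{equation}
Because the control is open-loop, $\hat H$ does not depend on $z$, and so $F$ is an entire function.

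Let $\Xi\ge1$ be the maximum of $e^{g_J(t)-g_J(s)}$ over $J$ and $0\le s\le t\le T$. All its moments are finite. In the rest of this proof, $C$ denotes constants depending only on $D,\Omega,T$. Gronwall's inequality gives $\ln|F(z)|\le C\Xi$ for ${\rm Re}\,z\ge0$.

For real $z>0$, let $b=\sup_{t\le T}\max_{J\ne O}|v_J(t)|$. Equation~(\ref{volterra}) gives $|v_O-1|\le Cb$ and $b\le C\Xi(1+b)/z$. So $b$ and $|v_O-1|$ are at most $C\Xi/z$ once $z$ exceeds a large constant times $\Xi$. We can therefore choose $\beta=C\Xi$ such that
\begin{equation}\label{beta}
\ln|F(z)|\le\beta\quad({\rm Re}\,z\ge0),\qquad
z\ln|F(z)|\ge-\beta\quad(z\ge\beta).
\end{equation}

By these estimates, replacing $v(s)$ in \erf{volterra} by its initial value changes $v_J(t)$, for $J\ne O$, by $O(z^{-2})$ uniformly in $t$. The kernels $z\nu_Je^{-z\nu_Js}$ form an approximate identity, and $g_J$ is continuous. Hence $zv_J\to-i\hat H_{JO}/\nu_J$ in $L^1[0,T]$ as $z\to+\infty$. Substituting this in the equation for $v_O$ gives
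\begin{equation}\label{asym}
z\,[F(z)-1]\to-\int_0^T\sum_{J\ne O}\frac{|\hat H_{JO}|^2}{\nu_J}\,dt=-{\cal E}_k .
\end{equation}

{\em Step 3: the Poisson inequality.}
The function $\zeta(u)=\sqrt{u^2+U^2}$ maps the right half-plane onto the right half-plane slit along $(0,U]$. It extends continuously to the imaginary axis, with $\zeta(iy)\in[0,U]$ for $|y|\le U$. Since $F\circ\zeta$ is bounded and analytic, for real $u>0$ we have
\[
u\ln|F(\zeta(u))|\le Q_u:=\frac1\pi\int_{-\infty}^{\infty}\frac{u^2}{u^2+y^2}\ln|F(\zeta(iy))|\,dy .
\]
By \erf{asym}, $\liminf_{u\to\infty}Q_u\ge-{\cal E}_k$.

To take expectations we need an integrable lower bound on $Q_u$. For $u\ge\beta$, \erf{beta} and $\zeta(u)\ge u$ give $Q_u\ge-\beta$. Also $u\beta-Q_u$ is the same integral with $\ln|F|$ replaced by $\beta-\ln|F|\ge0$, so it is nondecreasing in $u$. Hence $Q_u\ge-\beta-\beta^2$ for all $u>0$. Fatou's lemma, Tonelli's theorem and Step~1 now give
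\[
-{\cal E}_k\le\liminf_{u\to\infty}\frac1\pi\int_{-\infty}^{\infty}\frac{u^2}{u^2+y^2}\,\varphi(\zeta(iy))\,dy
\le\frac{2U}\pi\sup_{0\le z\le U}\varphi(z).\qedhere
\]
\end{proof}

We now deduce \erf{olbound}. Let $\ell=\max\{1,\lceil\sqrt\Omega\rceil\}$, so that $\Omega\le\ell^2\le2(1+\Omega)$. By \erf{sandwich} it is enough to show $A(T)\ge e^{-12\ell^2T}$. If $2\ell>D$, this follows from \erf{ceiling}.

Suppose $2\ell\le D$. A pair $i<j$ satisfies $i<k\le j$ for exactly $j-i$ values of $k$, and each row of $H$ has norm at most $\Omega$. So
\[
\sum_{k=\ell+1}^{2\ell}{\cal E}_k\le\int_0^T\sum_{i<2\ell}\sum_j|H_{ij}|^2dt\le2\ell\,\Omega^2T .
\]
Choose $k$ with $\ell<k\le2\ell$ and ${\cal E}_k\le2\Omega^2T$.

For real $z$, the Cameron--Martin formula gives $A(T)=\E_W[\|\wedge^2K_z(T)\|_2\,e^{zW_T-z^2T/2}]$. Since $k\ge2$, every $k\times k$ minor of $K_z$ has modulus at most $\|\wedge^2K_z\|_2^{k/2}$. Jensen's inequality then yields
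\[
\ln A(T)\ge\frac2k\Big[\varphi(z)-T\sum_{j<k}(j^2+zj)\Big]-\frac{z^2T}2 .
\]
Applying Lemma~\ref{sum} with $U=\ell$, we conclude that
\[
-\frac{\ln A(T)}T\le\frac{2\pi\Omega^2}{k\ell}+\frac{2k^2}3+k\ell+\frac{\ell^2}2\le12\ell^2 .
\]

\medskip\noindent{\em (b) A matching open-loop protocol.}
We use the random permutations of Ref.~\cite{CWS}, restricted to distances of order $\sqrt\Omega$. Let $n=\lfloor\min\{D,\epsilon\sqrt\Omega\}\rfloor$, with a small absolute constant $\epsilon$ fixed below. If $n<2$, then $\Omega$ is bounded and $H=0$ suffices. Otherwise divide the levels into consecutive blocks with sizes in $[n,2n)$.

In each cycle, draw a permutation $\sigma$ that is uniform and independent within each block. Write it as a product of two involutions preserving the blocks. For each involution, with permutation matrix $P$, apply $H=\Omega P$ for time $h=\pi/(2\Omega)$; note that $e^{-iHh}=-iP$. Then wait with $H=0$ for time $\delta=32\pi/(n-1)^2$. A cycle lasts $O(n^{-2})$.

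Consider one pulse, and expand $\wedge^2K(h)\,\ket i\wedge\ket j$ in its Dyson series. This is a sum over paths $(i_s,j_s)$ in which each jump replaces one index by its image under $P$. The total absolute mass of the coefficients is $\sum_r(2\Omega h)^r/r!=e^\pi$. Each path carries the random weight
\[
\omega={\cal M}[i_s+j_s]\,\exp\Big(-\frac12\int_0^h(i_s-j_s)^2ds\Big),\qquad
{\cal M}[f]=\exp\Big(\int_0^hf\,dY-\frac12\int_0^hf^2ds\Big).
\]
Let $\omega_0$ be the weight of the constant path, so that $\E_0\omega_0\le1$. Along any path, $i_s\pm j_s$ differs from $i\pm j$ by at most $4n$. Pinsker's inequality gives $\E_0|{\cal M}[f]-{\cal M}[f_0]|\le\|f-f_0\|_{L^2}$, and $e^{-y^2/2}$ is $1$-Lipschitz in $y$. Therefore $\E_0|\omega-\omega_0|\le8n\sqrt h$.

If every weight is replaced by $\omega_0$, the series sums to $-\omega_0\,P\ket i\wedge P\ket j$. Hence the matrix of mean absolute values of the entries of $\wedge^2K(h)$ is bounded entrywise by $\hat P+G$. Here $\hat P$ is the permutation matrix induced on pairs, and $G$ is nonnegative with column sums at most $8e^\pi n\sqrt h$. Choose $\epsilon$ so that these sums are at most $1/10$.

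For the waiting period, the corresponding matrix is diagonal with entries $e^{-\delta(i-j)^2/2}$. Given $\sigma(i)$, the level $\sigma(j)$ is uniform on at least $n-1$ other levels. Thus the average of $e^{-\delta(\sigma(i)-\sigma(j))^2/2}$ over $\sigma$ is at most $\sqrt{2\pi/\delta}/(n-1)=1/4$.

The increments of $Y$ are independent under $\E_0$, so these entrywise bounds multiply. For one cycle, averaged over $\sigma$, the column sums are at most $\frac14+(1.1^2-1)<\frac12$. After $r$ independent cycles the average of $A$ is therefore at most $D^22^{-r}$. By \erf{sandwich}, $S_{\rm ol}$ is at least an absolute constant times $n^2$, as required.

\medskip\noindent{\em (c) The feedback speed limit.}
Split the levels into $\{0,1\}$ and the rest, and write $H=\left(\begin{smallmatrix}H_1&H_2\dg\\H_2&H_3\end{smallmatrix}\right)$. Write the first two columns of $K$ as $\left(\begin{smallmatrix}B\\ZB\end{smallmatrix}\right)$, with $B$ of size $2\times2$. Let $x=\|Z\|_2^2$, which starts at $0$, and let $t_*$ be the first time that $x=1$. For $i\in\{0,1\}$ and $j\ge2$, \erf{lin} gives
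\begin{align*}
dZ_{ji}&=(j-i)Z_{ji}\circ dY-(j^2-i^2)Z_{ji}\,dt-\mathrm i\,(H_2+H_3Z-ZH_1-ZH_2\dg Z)_{ji}\,dt,\\
d\ln\det B&=dY-dt-\mathrm i\,\Tr[H_1+H_2\dg Z]\,dt ,
\end{align*}
where $\mathrm i=\sqrt{-1}$. The second equation shows that $|\det B|\ge e^{Y_t-(1+2\Omega)t}$ up to $t_*$. In particular $B$ stays invertible until then.

The first equation gives $dx=\mu\,dt+\kappa\,dY$ in It\^o form, with $\kappa=2\sum(j-i)|Z_{ji}|^2\ge2x$. The measurement contributes $-4\sum i(j-i)|Z_{ji}|^2\le0$ to $\mu$, while $H_1$ and $H_3$ contribute nothing. So before $t_*$,
\[
\mu\le2\Omega(\sqrt{2x}+x^{3/2})\le5\Omega .
\]

The drift of $f=(1-x)^2$ is thus at least $4x^2-10\Omega(1-x)$. This is at least $-20\Omega f$ for $x\le\frac12$, and at least $-25\Omega^2f$ for $x\ge\frac12$. With $\alpha=20\Omega+25\Omega^2$, the process $e^{\alpha t}f$ stopped at $t_*$ is a submartingale under $\E_0$. Since $f\le1$ and $f$ vanishes at $t_*$, we get $\E_0[1_{t_*>t}]\ge e^{-\alpha t}$. By the Cauchy--Schwarz inequality,
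\[
A(t)\ge e^{-(1+2\Omega)t}\,\E_0[e^{Y_t}1_{t_*>t}]
\ge e^{-(1+2\Omega)t}\,\frac{(\E_0[1_{t_*>t}])^2}{\E_0[e^{-Y_t}]}
\ge e^{-75(1+\Omega^2)t}.
\]
Together with \erf{sandwich}, this proves \erf{fbbound}.

\medskip\noindent{\em (d) A matching feedback protocol.}
Feedback can end a pulse at exactly the right moment. This lets us build permutations over distances of order $\Omega$ out of many exchanges of adjacent levels.

Let $n=\lfloor\min\{D,\Omega/80\}\rfloor$. We may assume that $n$ exceeds a large absolute constant, since otherwise $H=0$ suffices. Use blocks as in (b) and the drive strength $\Omega'=80n\le\Omega$. Divide time into {\em ticks} of length $h=5/\Omega'=1/(16n)$.

Place one label on each level. Each block runs its own periodic program of {\em rounds}, where a round is a set of disjoint exchanges of labels on adjacent levels. The program visits every arrangement of the block's labels in turn, spending $4n$ rounds on each. The first $2n$ rounds reach the arrangement, and the last $2n$ are empty. This is possible because odd--even transposition sort realizes any permutation of $n'$ items in $n'$ rounds \cite{Knuth}. A round starts at a tick boundary and ends at the first later tick boundary by which all its exchanges are complete.

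The controller stores a weight $\lambda_a$ for each label $a$, initially $1$. It maintains the following invariant: at the start of each round of a block, that block of $KK\dg$ is at most the diagonal matrix of the weights, in operator order.

To exchange the labels on levels $j$ and $j+1$, let $\lambda\ge\lambda'$ be their weights and $\ket e,\ket{e'}$ the corresponding levels. Apply $H=i\Omega'(\op{e'}{e}-\op{e}{e'})$ on this pair. Let $B$ be the pair's $2\times2$ propagator since the start of the round; it is real. Switch the drive off at the first time that $\bra eB\ket e=0$. From then until the end of the round $B\ket e\propto\ket{e'}$, so
\begin{equation}\label{swap}
B\big(\lambda\op ee+\lambda'\op{e'}{e'}\big)B\dg
\le\|B\|_2^2\big(\lambda\op{e'}{e'}+\lambda'I\big)
\le2\|B\|_2^2\big(\lambda\op{e'}{e'}+\lambda'\op ee\big).
\end{equation}
The invariant is kept by exchanging the labels and multiplying both weights by $2\|B\|_2^2$. By \erf{norm}, this factor equals $4\exp(2\int m\,dY-2\int m^2dt)$, with $m(t)\in[j,j+1]$. For a label that rests at level $j$ during the round, use the same factor with $m=j$. This assigns to each label a causal position $m_a(t)$ within its block.

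Take $t=Nh$, and apply the same update to any unfinished round. The eigenvalues of the left side of \erf{swap} are at most $\|B\|_2^2\lambda$ and $\|B\|_2^2\lambda'$, whether or not the exchange is complete. Monotonicity of eigenvalues thus gives $\|\wedge^2K\|_2\le\sum_{a<b}\sqrt{\lambda_a\lambda_b}$. Each block has had at most $N$ rounds, so Girsanov's theorem gives
\begin{equation}\label{pair}
\E_0\sqrt{\lambda_a\lambda_b}\le4^N\,\E_{ab}\exp\Big(-\frac12\int_0^t(m_a-m_b)^2ds\Big).
\end{equation}
Under $\E_{ab}$, we have $dY=(m_a+m_b)dt+dW$ with $W$ a Wiener process. If the blocks of $a$ and $b$ are neither equal nor adjacent, the integral is at least $n^2t$. Suppose from now on that they are equal or adjacent.

Call the tick starting at time $s$ {\em quiet} if $|W-W_s|\le\frac12$ throughout it. We claim that every quiet tick ends a round in the block of $a$. For a pending exchange in that block, the ratio $p=\bra{e'}B\ket e/\bra eB\ket e$ obeys
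\[
dp=\Omega'(1+p^2)dt+p\circ d\xi,\qquad d\xi=\pm[dY-(2j+1)dt].
\]
It starts at $0$ and stays nonnegative. The drift of $\xi$ has modulus at most $8n$, so $|\xi-\xi_s|\le\frac12+8nh=1$ during a quiet tick. Then $q=pe^{-(\xi-\xi_s)}$ satisfies
\[
\dot q=\Omega'\big(e^{-(\xi-\xi_s)}+q^2e^{\xi-\xi_s}\big)\ge(\Omega'/3)(1+q^2).
\]
So $q$ diverges within time $3\pi/(2\Omega')<h$, which completes the exchange and proves the claim.

Under $\E_{ab}$, the ticks fail to be quiet independently, each with probability at most $2e^{-1/(8h)}=2e^{-2n}$. Except with probability $2^N(2e^{-2n})^{N/2}\le(3e^{-n})^N$, the block of $a$ therefore completes at least $N/2$ rounds.

If $b$ lies in the same block as $a$, their squared distance, averaged over all arrangements, is at least $n^2/6$. If $b$ lies in an adjacent block, the same bound holds for the squared distance from $a$ to that block. The empty rounds that hold the arrangements make up half of the program, and each lasts $h$. So outside the exceptional event,
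\[
\int_0^t(m_a-m_b)^2ds\ge\frac N4\,h\,\frac{n^2}6-C=\frac{n^2t}{24}-C,
\]
with $C$ independent of $t$. Since $N=16nt$, \erf{pair} gives
\[
A(t)\le D^2\,4^{16nt}\big[e^{C/2}e^{-n^2t/48}+(3e^{-n})^{16nt}\big]\le C'e^{-n^2t/96},
\]
where the last step holds for $n$ above an absolute constant, with $C'$ independent of $t$. Hence $S_{\rm fb}\ge n^2/48$. This completes the proof of Theorem~\ref{th1}.\hfill$\square$

The advantage of feedback survives a sufficiently small delay. Fix a multiple $T$ of $h$ with $A(T)<e^{-n^2T/100}$. On $[0,T]$, replace $H(t)$ by the same functional of the record evaluated at $t-\tau_{\rm del}$, and by $0$ for $t<\tau_{\rm del}$. Continuity of translations in $L^2$ and Gronwall's inequality show that $A(T)$ converges to its undelayed value as $\tau_{\rm del}\to0$. Now restart the protocol at each multiple of $T$. Submultiplicativity and independence give $A(rT)\le A(T)^r$. So the speed-up is at least $n^2/50$ for all delays below a positive threshold, which depends on $D$ and $\Omega$.

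\section{Second application: Log-Infidelity}
The mean impurity is dominated by rare records. Typical records are better described by $\E[\ln\Delta]$ \cite{WR06,CWJ08}. With instantaneous permutations, a speed-up of order $D^2$ is known both with feedback \cite{CWJ08} and without it \cite{CWS}; Ref.~\cite{registers} treats registers of qubits. We show that this order needs no minimum control strength.

\begin{theo}\label{th2}
In the model (\ref{sme}), for all $D\ge2$ and $\Omega>0$, both $S^{\log}_{\rm ol}$ and $S^{\log}_{\rm fb}$ are $\Theta(D^2)$. The constants do not depend on $\Omega$.
\end{theo}

The upper bound is \erf{ceiling}. For the lower bound we may take $D$ above an absolute constant, since otherwise $H=0$ suffices. A weak drive cannot permute the levels reliably, but it does make the system jump between coupled levels. We choose the couplings so that no rival history can stay close to a history with many jumps. The argument is of the random-coding type used for convolutional codes \cite{Viterbi}.

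Given involutions $\sigma_1,\sigma_2,\dots$ of the levels, a {\em path} is a sequence with $i_r\in\{i_{r-1},\sigma_r(i_{r-1})\}$. Two paths are {\em disjoint} if $i_r\ne j_r$ for all $r$. Put $\eta=1/144$.

\begin{lemma}\label{code}
There is an absolute constant $\epsilon\in(0,1/6)$ such that, for every $D\ge1/\epsilon$, there are an integer $R$ and involutions $\sigma_1,\dots,\sigma_R$ with these properties:

(i) $\sum_{r=1}^R\sum_i(\sigma_r(i)-i)^2\ge RD^3/8$.

(ii) For any two disjoint paths, at most $\eta R$ indices $1\le r\le R$ satisfy both $i_r\ne i_{r-1}$ and $|i_r-j_r|\le\epsilon D$.
\end{lemma}

\begin{proof}
Choose the $\sigma_r$ independently and uniformly among involutions with $\lfloor D/2\rfloor$ transpositions. The inner sum in (i) has mean at least $D(D^2-1)/6>D^3/8$. So (i) holds with probability tending to $1$ as $R\to\infty$.

For (ii), fix the two starting points and, for each path and each step, whether $\sigma_r$ is applied. There are at most $D^24^R$ choices. Call step $r$ bad if $i_{r-1}\ne j_{r-1}$, the first path applies $\sigma_r$, and $0<|i_r-j_r|\le\epsilon D$.

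Condition on $\sigma_1,\dots,\sigma_{r-1}$. The probability that $\sigma_r$ exchanges $i_{r-1}$ and $j_{r-1}$ is at most $1/(D-1)$. Given any value of $j_r$ other than $i_{r-1}$, each value of $\sigma_r(i_{r-1})$ has probability at most $1/(D-3)$. So step $r$ is bad with conditional probability at most $(1+2\epsilon D)/(D-3)\le6\epsilon$.

By a union bound, (ii) fails with probability at most $D^24^R2^R(6\epsilon)^{\eta R}$. This tends to $0$ if $(6\epsilon)^\eta<1/8$.
\end{proof}

Extend these involutions periodically, and let $P_r$ be their matrices. The protocol begins with a waiting period, numbered $0$, in which $H=0$ for time $\tau$. Then, for $r=1,2,\dots$, it applies $H=\Omega P_r$ for time $\tau_0$, followed by waiting period $r$, again of length $\tau$.

Averaged over the record, the population difference $u$ of two coupled levels at distance $d$ obeys $\ddot u+\frac12d^2\dot u+4\Omega^2u=0$, and so tends to zero. We fix $\tau_0$, depending on $D$ and $\Omega$, so that a pulse takes each level to its partner with probability at least $1/3$. We choose $\tau$ last. Below, $C$ denotes constants depending only on $D$ and $\Omega$.

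Stop after waiting period $N$, where $N$ is a positive multiple of $R$. Let $2\tau y_r$ be the increment of $Y$ during waiting period $r$. The propagator for that period is diagonal, with entries $\exp[\tau y_r^2-\tau(i-y_r)^2]$. Define
\[
\Gamma=\min\sum_{r=0}^N\big[(i_r-y_r)^2+(j_r-y_r)^2\big],
\]
where the minimum is over pairs of disjoint paths. We first bound $\E[\ln L]$ in terms of $\E[\Gamma]$.

Expand $\wedge^2K$ by the Cauchy--Binet formula. The propagator $K_r$ of pulse $r$ connects each level only to itself and its partner, so only pairs of disjoint paths contribute. There are at most $D^{2(N+1)}$ terms. Each $2\times2$ minor of $K_r$ has modulus at most $\|K_r\|_2^2$, and \erf{norm} gives $\E\ln\|K_r\|_2^2\le\ln D+2D^2\tau_0$. Thus
\begin{equation}\label{num}
\E\ln\|\wedge^2K\|_2\le2\tau\sum_r\E[y_r^2]-\tau\E[\Gamma]+CN .
\end{equation}

For the denominator of \erf{rootL}, \erf{norm} gives $\E\ln\|K\|_2^2=\ln D+2\int\E[\langle X\rangle^2]dt$. During a waiting period, the Shannon entropy of the populations has drift $-2(\langle X^2\rangle-\langle X\rangle^2)$, and it can fall by at most $\ln D$. The averaged state is always $I/D$, so $\E\langle X^2\rangle=\Tr[X^2]/D=\E[y_r^2]-1/(4\tau)$. Each waiting period therefore contributes at least $2\tau\E[y_r^2]-\frac12-\ln D$ to $\E\ln\|K\|_2^2$. Combining this with Eqs.~(\ref{rootL}) and (\ref{num}),
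\begin{equation}\label{logL}
\E[\ln L]\le-2\tau\E[\Gamma]+CN .
\end{equation}

It remains to bound $\Gamma$ from below. Let $M$ be the number of jumps of the first path in a minimizing pair. Applying Lemma~\ref{code}(ii) to each period gives
\[
\Gamma\ge\tfrac12\sum_r(i_r-j_r)^2\ge\tfrac12\epsilon^2D^2(M-\eta N).
\]
Writing $y_r-y_{r-1}=(y_r-i_r)+(i_r-i_{r-1})+(i_{r-1}-y_{r-1})$, we obtain
\begin{equation}\label{jumps}
\sum_{r=1}^N(y_r-y_{r-1})^2\le6\Gamma+3D^2M\le12\epsilon^{-2}\Gamma+3\eta D^2N .
\end{equation}

The averaged state at the start of waiting period $r-1$ is $I/D$. So $(y_{r-1},y_r)$ is distributed as a pair of levels $(i,i')$ plus independent centered Gaussian noise. Here $i$ is uniform and, given $i$, we have $i'=\sigma_r(i)$ with probability at least $1/3$. By Lemma~\ref{code}(i), the left side of \erf{jumps} has mean at least $ND^2/24$. Since $3\eta=1/48$, it follows that $\E[\Gamma]\ge\epsilon^2D^2N/576$.

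Finally, choose $\tau\ge\tau_0$ so large that \erf{logL} gives $\E[\ln L]\le-\epsilon^2D^2\tau N/576$. The elapsed time is at most $3\tau N$, and $\Delta\le L$. Hence $S^{\log}_{\rm fb}\ge S^{\log}_{\rm ol}\ge\epsilon^2D^2/3456$, which proves Theorem~\ref{th2}.\hfill$\square$

\medskip
To summarize, whether bounded open-loop control can replace feedback depends on the goal. For the mean impurity, a speed-up of order $D^2$ needs a control strength of order $D^2$ without feedback, but only of order $D$ with it. For the mean log-infidelity, feedback gains at most a constant factor at any nonzero strength.

These results have limitations. The constants in the protocols are very small, and we have not tried to optimize them. The speed-ups are long-time limits, and the period of the protocol in Theorem~\ref{th2} diverges as $\Omega\to0$. That theorem concerns the final conditional state: its pulses are not reversible, so it does not establish rapid readout of the initial eigenstate. The optimal readout rate under bounded control, the sharp constants, and the dependence of $S_{\rm fb}$ on a delay of given size are not settled here.

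\end{document}
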